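# Integrating Population-Representative Surveys without Harmonizing Their Questions: An Invariant Calibration Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration methods that sharpen a regression by borrowing from a larger survey require the shared variables to be measured identically in both surveys. We remove this requirement. Every shared question may have its own unknown, nondifferential measurement error, and no respondent need answer both versions. For categorical questions, we derive the efficiency bound for regression coefficients under stratified cluster sampling and attain it with calibration weights that use only external summary statistics. We then determine exactly which questionnaires permit a gain in a generic population. Two unharmonized questions alone never do, whereas three or more with a common number of categories always do. Finally, for a questionnaire with $d\to\infty$ bounded questions, we show that harmonization becomes unnecessary for estimating adjusted pairwise associations. One estimator matches, in average mean squared error, an analyst who knows every measurement difference. This holds for every population whose largest covariance eigenvalue is $o(d)$, with no identifiability condition. A minimax lower bound shows that this threshold is sharp.

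## 1 Introduction

A small survey that measures an expensive variable often shares many inexpensive questions with a much larger survey. The larger "external" survey can then improve a regression fitted to the smaller "internal" one, provided that the shared questions mean the same thing in both. Differences in wording, interview mode and setting often violate this condition. The resulting bias does not shrink as the samples grow.

Weight calibration is the standard design-based tool for such borrowing (Deville and Särndal, 1992), with design-optimal versions for one survey (Montanari, 1987) and for several (Merkouris, 2004). Lu and Wang (2026) developed calibration for regression with two independent complex surveys, assuming identical measurement. Efficiency theory for data fusion lets the sources differ, but starts from specified distributions or functionals that they have in common (Hu et al., 2022; Li and Luedtke, 2023; Xu et al., 2026).

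The application in Lu and Wang (2026) shows why measurement matters. They integrate the National Health and Nutrition Examination Survey with the National Health Interview Survey, and find that self-reported body mass index is distributed differently in the two. Some calibrated coefficients also move away from their benchmark. One log-odds ratio changes from $0.44$ to $-0.07$. They name imperfect harmonization as a possible cause.

Existing corrections use validation measurements (Schenker et al., 2010), repeated measurements (Zhao et al., 2026), or a model for a latent true covariate (Carroll et al., 2010). Two probability surveys offer another resource: their population is the same by design. Any feature of the joint distribution that measurement differences cannot change is therefore a valid calibration target. Taylor et al. (2023) borrow ratios of coefficients in a similar spirit. In phylogenetics, Sumner et al. (2008) construct the closely related Markov invariants. To our knowledge, it has not been determined which questionnaires have such features, or whether they can replace harmonization.

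In this paper, we answer both questions. We first show that calibration on invariants extracts all the usable information in the external survey. This step applies minimum-distance ideas (Shapiro, 1986). Our main results are a complete classification of the questionnaires for which a gain is possible, and a sharp threshold below which unknown measurement differences cost nothing to first order.

Section 2 gives the model. Section 3 presents the calibration method and its optimality. Section 4 gives the classification, and Section 5 treats long questionnaires. Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Model and Notation

Let $\mathcal U$ be a finite population (FP). The target $\beta_{FP}$ solves $\sum_{i\in\mathcal U}u_i(\beta)=0$, where $u_i$ is the score of a working generalized linear model for an outcome $Y$. The model need not be correct. Its variables are defined as the internal survey measures them, and may include expensive covariates absent from the external survey.

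The internal sample $s_1$ has size $n=n_1$ and weights $w_i$, normalized to sum to one. The external sample $s_2$ has size $n_2$. Let $\widehat\beta_{s_1}$ be the weighted internal estimator. Its influence values $\Delta_i$ satisfy $\widehat\beta_{s_1}-\beta_{FP}\approx\sum_{s_1}w_i\Delta_i$, and their plug-in versions are $\widehat\Delta_i$.

In Sections 2–4 the shared questions are categorical. The variable $W_0$ cross-classifies those known to be harmonized. It has $r_0$ categories, with $r_0=1$ if there are none. The others are $W_1,\dots,W_d$, with $2\le r_1\le\dots\le r_d$ categories. The external survey records $W_0$ and its own versions $W_1^*,\dots,W_d^*$.

Let $L=r_0r_1\cdots r_d$. Let $P,Q\in\mathbb R^L$ be the FP tables of proportions under the internal and external instruments, with weighted estimators $\widehat P,\widehat Q$. We assume:

**(A.1)** Both samples are probability samples of $\mathcal U$.

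**(A.2)** The two samples are independent.

**(A.3)** $Q=KP$, where $K=I_{r_0}\otimes K_1\otimes\cdots\otimes K_d$ and each $K_j$ is an unknown invertible matrix whose columns sum to one.

Identical measurement is the case $K=I$. Assumption (A.3) holds if each survey misclassifies each true answer independently, with probabilities that depend only on that answer. If the invertible misclassification matrices are $M_j$ and $M_j^*$, then $K_j=M_j^*M_j^{-1}$. Thus neither survey has to be error-free. FP means include averaging over such response errors.

The matrices in (A.3) form a group $G$ of dimension $D=\sum_{j\ge1}r_j(r_j-1)$. Its Lie algebra $\mathfrak g$ consists of the sums $\sum_{j\ge1} I\otimes\cdots\otimes A_j\otimes\cdots\otimes I$ in which each $A_j$ has zero column sums. For a table $T$ whose entries sum to one, define

$$\mathcal H(T)=\{h\in\mathbb R^L:\ h^\top T=0,\ \ h^\top AT=0\text{ for all }A\in\mathfrak g\}.$$

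These are the centered variables whose means are insensitive, to first order, to a change of instrument. We have $\dim\mathcal H(T)=L-1-\dim\mathfrak gT$ and $K^\top\mathcal H(KT)=\mathcal H(T)$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. Let $\kappa$ be the minimum of $\dim\mathcal H(T)$, which is also its generic value.

## 3 Invariant Weight Calibration with Summary Data of $s_2$

We use the standard design-based limits

$$\sqrt n\begin{pmatrix}\widehat\beta_{s_1}-\beta_{FP}\\ \widehat P-P\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}V_1&C^\top\\ C&\Sigma_1\end{pmatrix}\right),\qquad \sqrt n(\widehat Q-Q)\xrightarrow{d}N(0,\Sigma_2).\tag{1}$$

Taylor linearization covariance estimators are linear in each argument. There are therefore vectors $\xi_i$, computed from the design and the shared questions, such that

$$n\,\widehat{\mathrm{Cov}}\Big(\widehat P,\sum_{s_1} w_iy_i\Big)=\sum_{s_1} w_i\xi_iy_i^\top$$

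for every variable $y$. Fix a compact set $\mathcal K\subset G$ containing $K$.

---

**Algorithm 1: Invariant weight calibration**

a. **Input:** microdata from $s_1$, and $\widehat Q,\widehat\Sigma_2$ from $s_2$.

b. Choose $\widehat K\in\mathcal K$ to minimize $\|\widehat Q-\widehat K\widehat P\|$.

c. Let the columns of $\widehat H$ be a basis of $\mathcal H(\widehat K\widehat P)$.

d. With $\widehat\Omega=\widehat K\widehat\Sigma_1\widehat K^\top+\widehat\Sigma_2$, compute
$$\widehat\eta=\widehat K^\top\widehat H(\widehat H^\top\widehat\Omega\widehat H)^{-1}\widehat H^\top(\widehat Q-\widehat K\widehat P).$$

e. With adjustment factors $F_i=1+\widehat\eta^\top\xi_i$, return
$$\widehat\beta_{\rm inv}=\widehat\beta_{s_1}+\sum_{s_1}w_iF_i\widehat\Delta_i=\widehat\beta_{s_1}+\widehat C^\top\widehat\eta.$$

---

The same weights $w_iF_i$ serve every regression. Call $(P,K)$ *regular* in either of two cases:

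- $P$ lies in the generic set of Lemma S1.
- $\dim\mathcal H(P)=\kappa$, and $K$ is the only element of $\mathcal K$ that maps $P$ to $Q$.

For inference without regularity, we adapt the projection idea of Chaudhuri and Zivot (2011). Draw an independent standard normal vector $\zeta$ in the space of arrays with sum zero, and put $\widetilde P=\widehat P+n^{-1/3}\zeta$. For every $\widetilde K\in\mathcal K$ with $\|\widehat Q-\widetilde K\widehat P\|\le n^{-1/2}\log n$, run steps d–e with $\widetilde K$ and a basis of $\mathcal H(\widetilde K\widetilde P)$. For a contrast $\lambda^\top\beta_{FP}$, let $\mathcal I$ be the convex hull of the resulting level $1-\alpha$ Wald intervals.

**Theorem 3.1 (Efficiency without Harmonization).** *Assume (A.1)–(A.3) and Condition C1 of the Supplementary Materials. Let the columns of $H$ be a basis of $\mathcal H(Q)$, let $\Omega=K\Sigma_1K^\top+\Sigma_2$, and define*

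$$V=V_1-C^\top K^\top H(H^\top\Omega H)^{-1}H^\top KC.\tag{2}$$

*(a) If $(P,K)$ is regular, then $\sqrt n(\widehat\beta_{\rm inv}-\beta_{FP})\xrightarrow{d}N(0,V)$, and the plug-in estimator of $V$ is consistent.*

*(b) In the cluster sampling model C2, every estimator $\widetilde\beta$ based on the microdata of both surveys satisfies*

$$\lim_{\tau\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N(\tau/\sqrt n)}n\,\mathbb E\{\lambda^\top(\widetilde\beta-\beta_{FP})\}^2\ge\lambda^\top V\lambda,$$

*where $\mathcal N(\cdot)$ is the neighborhood defined in C2.*

*(c) If $\lambda^\top V_1\lambda>0$, then $\mathcal I$ has asymptotic coverage at least $1-\alpha$, whether or not $(P,K)$ is regular. In the regular case its endpoints are within $o_p(n^{-1/2})$ of those of the Wald interval from (a).*

*Remark.* Since $V\preceq V_1$, a small external sample causes no first-order loss at regular populations. External microdata cannot improve on the summary table.

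Let $V_{\rm known}$ be (2) with $H$ spanning all of $\{h:h^\top Q=0\}$. This is the bound when $K$ is known. The difference $V-V_{\rm known}$ is the price of not harmonizing.

**Corollary 3.2 (Price of Not Harmonizing).** *Suppose both samples are simple random samples with negligible sampling fractions, and $n_2/(n_1+n_2)\to\rho\in(0,1)$.*

*(a) If $K=I$, then $\lambda^\top(V-V_{\rm known})\lambda=\rho\|\Pi(\lambda^\top\Delta)\|^2$. Here $\Pi$ is the population $L^2$ projection onto the functions $AP/P$, $A\in\mathfrak g$, which span at most $D$ dimensions.*

*(b) Let $W_0=(Y,X_0)$. Suppose that $Y$ is independent of $(W_1,\dots,W_d)$ given $X_0$, and that $\mathbb E(\Delta\mid X_0,W_1,\dots,W_d)=0$. Then $V=V_{\rm known}$ for every $K$.*

Part (b) concerns a harmonized outcome, such as linked mortality. With a correct mean model, nothing is lost when the unharmonized exposures have no effect.

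For an example with nothing harmonized, take $d\ge3$ questions with values $\pm1$ and $P(w)\propto1+t\sum_{j<k}w_jw_k$. As $t\downarrow0$, the range of $\Pi$ tends to the span of the functions $w_j$ and $w_j\sum_{k\ne j}w_k$. By symmetry, the projection of $w_1w_2$ has squared norm $d/\binom d2=2/(d-1)$. With eleven questions, the estimator of a covariance therefore keeps 80% of the variance reduction available under harmonization.

## 4 Questionnaires That Permit an Efficiency Gain

Centered functions of $W_0$ always belong to $\mathcal H(Q)$, so $\kappa\ge r_0-1$. Call the format $(r_0;r_1,\dots,r_d)$ *uninformative* if $\kappa=r_0-1$. For generic $P$, the external answers $W_1^*,\dots,W_d^*$ then improve no parameter, however large $n_2/n_1$ is. Otherwise they strictly improve the estimation of some FP means.

Write $c=r_d$ and $R=L/c$. When $d\ge2$, also write $b=r_{d-1}$ and $a=R/b$.

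**Theorem 4.1 (Identification of the Measurement Differences).** *Suppose that $d=1$ and $c\le r_0$, or that $d\ge2$, $a\ge2$ and*

$$c+\sum_{j=1}^{d-1}(r_j-1)\le R.$$

*Then, for generic $P$, the tables $P$ and $Q$ determine $K$, and $\kappa=L-1-D$. The hypothesis holds whenever $c\le(R+1)/2$.*

This covers any three or more questions with a common number of categories. Three binary questions alone give $\kappa=1$. In terms of central moments, the invariant is $\mu_{123}^2/(\mu_{12}\mu_{13}\mu_{23})$. Four binary questions give $\kappa=7$.

Counting parameters does not settle the remaining formats. For $a\ge2$, define $x_0=0$, $x_1=1$ and $x_{k+1}=ax_k-x_{k-1}$. Consider two deletion rules, with $a,b,c,R$ recomputed after each use.

**(R1)** If $c\ge R$, delete the last question.

**(R2)** If $d\ge2$, $2\le a\le b$, and for some $k\ge0$

$$x_k(c-1)\le x_{k+1}(b-a)\quad\text{and}\quad x_{k+2}(b-1)\le x_{k+1}(c-a),$$

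delete the last two questions.

**Theorem 4.2 (Classification of Uninformative Formats).** *Neither rule changes $\kappa$. A format is uninformative if and only if repeated use of the rules deletes all $d$ questions. If $r_d\le10$, this happens if and only if $r_j\ge r_0r_1\cdots r_{j-1}$ for every $j\ge1$.*

*Remark.* With $r_0=1$, one or two questions are always uninformative. The formats $(1;2,4,7)$ and $(1;2,7,11)$ both have $L-1-D=-1$, yet the first is informative and the second is not.

For products of full general linear groups, the analogous problem is solved by castling transforms (Sato and Kimura, 1977; Derksen et al., 2022). The column-sum constraint changes the answer. Our proof uses representations of the Kronecker quiver, which Derksen and Makam (2021) applied to matrix normal models.

## 5 Integration with Many Shared Questions

For a long questionnaire the full table cannot be estimated, and many measurement differences may be weakly identified or unidentified. We now let $d=d_n\to\infty$ at any rate and use only pairwise summaries.

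Each question is represented by a bounded score in $\mathbb R^q$, with $q$ fixed. The score may be continuous or a vector of category indicators. Let $z_j$ be its residual from the FP linear regression on a fixed set of harmonized covariates, including an intercept. Scale so that $\|z_j\|\le1$.

The targets are the adjusted associations $\Gamma_{jk}$, defined as the FP means of $z_jz_k^\top$. In the regression of question $k$ on question $j$ and the covariates, the coefficient of question $j$ is $\Gamma_{jj}^{-}\Gamma_{jk}$. Let $\Lambda\le d$ be the largest eigenvalue of the full matrix $(\Gamma_{jk})_{j,k\le d}$.

Let $\widehat\Gamma_{jk}$ and $\widehat\Gamma^*_{jk}$ be the internal and external estimates. Under (A.3), or under independent linear measurement errors with invertible slopes, $\Gamma_{jk}=\Theta_j\Gamma^*_{jk}\Theta_k^\top$ for $j\ne k$ and some unknown matrices $\Theta_j$. Define

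$$\mathcal R(\widetilde\Gamma)=\binom d2^{-1}\sum_{j<k}\mathbb E\|\widetilde\Gamma_{jk}-\Gamma_{jk}\|_F^2,$$

$$\mathcal R_1=\mathcal R(\widehat\Gamma),\qquad \mathcal R_2=\inf_{\Theta}\mathcal R\big((\Theta_j\widehat\Gamma^*_{jk}\Theta_k^\top)_{j<k}\big),\qquad \mathcal R_{\rm or}=\frac{\mathcal R_1\mathcal R_2}{\mathcal R_1+\mathcal R_2}.$$

The infimum is over nonrandom matrices. To first order, $\mathcal R_{\rm or}$ is the risk of an oracle who knows the best correction for every question and takes the best weighted average of the two surveys.

---

**Algorithm 2: Integration over subsets of questions**

a. **Input:** microdata from $s_1$, the summaries $\widehat\Gamma^*_{jk}$, and an integer $\nu\ge3$.

b. For each set $S$ of $\nu$ questions, stack $\widehat\Gamma_S=(\widehat\Gamma_{jk})_{j<k\in S}$. Let $\widehat T_S$ be the sum of the estimated variances of its entries.

c. Let $\widehat B_S$ be a nearest point to $\widehat\Gamma_S$ in the closure of
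$$\{(\Theta_j\widehat\Gamma^*_{jk}\Theta_k^\top)_{j<k\in S}:\ \Theta_j\in\mathbb R^{q\times q}\}.$$

d. Form $(1-\widehat\rho_S)\widehat\Gamma_S+\widehat\rho_S\widehat B_S$, where $\widehat\rho_S=\min\{1,\widehat T_S/\|\widehat\Gamma_S-\widehat B_S\|^2\}$.

e. Let $\widetilde\Gamma_{jk}$ be the average of the $(j,k)$ block over all $S$ containing $j$ and $k$.

---

Step d is shrinkage of the type used by Green and Strawderman (1991). One uniformly chosen $S$ for each pair gives the same guarantee as the average in step e.

**Theorem 5.1 (Oracle Efficiency for Long Questionnaires).** *Assume (A.2), Condition C3 with design effects at most $\delta$, and $\Lambda=o(d)$. For every fixed $\nu$,*

$$\limsup_{n\to\infty}\sqrt n\,\big\{\mathcal R(\widetilde\Gamma)^{1/2}-\mathcal R_{\rm or}^{1/2}\big\}\le c_1\left(\frac{\log\nu}{\nu}\right)^{1/4},$$

*where $c_1$ depends only on $q$ and $\delta$. Consequently, if $\nu\to\infty$ slowly enough,*

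$$\mathcal R(\widetilde\Gamma)\le\mathcal R_{\rm or}+o(1/n).\tag{3}$$

*Remark.* The theorem needs no genericity, identifiability or minimum strength of association. If the measurement model holds and $\mathcal R_2=o(1/n)$, the risk is $o(1/n)$, although no question is harmonized. The only assumption on the external data is independence. Since $\mathcal R_{\rm or}\le\mathcal R_1$, there is no first-order loss even if the measurement model is wrong or the external survey covers another population.

**Theorem 5.2 (Sharpness of the Threshold).** *There are absolute constants $c_2,c_3>0$ with the following property. Let $2\le m\le d$, and let both samples be drawn by simple random sampling with replacement. There is a family of FPs with binary questions satisfying (A.3), $\Lambda\le m$ and $\mathcal R_2\le c_2/n_2$, over which every estimator has maximum risk at least*

$$\frac{c_3\,m}{d\,n_1}.$$

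Thus, if $\Lambda$ may be a fixed fraction of $d$ and $n_2/n_1$ is large enough, no estimator satisfies (3) throughout the class.

## 6 Discussion

Sampling the same population can substitute for asking identical questions. For a fixed questionnaire, (2) gives the information that survives unknown measurement differences, and Theorem 4.2 says when any survives. For a long questionnaire without a dominant common factor, the average cost of those differences vanishes.

The results have several limitations. First, Sections 3 and 4 require errors that are nondifferential and independent across questions, and the same number of categories in both versions of a question. Questions with dependent errors must be merged. Second, the lower bound in Theorem 3.1 is proved for independent selection of clusters within strata. Third, Theorem 5.1 concerns average risk relative to the weighted-average oracle. It does not cover each coefficient separately, and its rate in $\nu$ is not claimed to be sharp. Finally, both algorithms contain a nonconvex least squares step, and we have not studied their finite-sample performance.

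---

# Supplementary Materials

## S1 Regularity Conditions

We consider a sequence of FPs and designs with $n\to\infty$.

**C1.** The pairs $(P_n,K_n)$ converge, with $K_n\in\mathcal K$. Regularity and $V$ refer to the limit $(P,K)$. The limits (1) hold, centered at the values for the $n$th population. The matrices $\Sigma_1,\Sigma_2$ have rank $L-1$, so their null space consists of the constant vectors. The estimators of $V_1,C,\Sigma_1,\Sigma_2$ are consistent.

**C2 (for Theorem 3.1(b) only).** Each survey has finitely many strata, and the number of sampled clusters in each is proportional to $n$. A cluster record lists the weights and variables of its sampled persons. Records are bounded, independent, and identically distributed within strata, as when clusters are drawn with replacement.

The parameters $P,Q,\beta_{FP}$ solve the expected weighted estimating equations. The score is continuously differentiable with nonsingular expected Jacobian. The neighborhood $\mathcal N(\varepsilon)$ contains all collections of record laws that satisfy (A.3) and lie within total variation distance $\varepsilon$ of a fixed collection.

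**C3 (for Theorem 5.1 only).** Let $\Psi_S$ be the FP second-moment matrix of $(z_j\otimes z_k)_{j<k\in S}$. For each fixed $\nu$, uniformly over $|S|=\nu$:

- The law of $\sqrt n(\widehat\Gamma_S-\Gamma_S)$ is within $o(1)$ of $N(0,\Sigma_S)$ in quadratic Wasserstein distance.
- $\Sigma_S\preceq\delta\Psi_S$.
- $\widehat T_S\ge0$ and $\mathbb E|n\widehat T_S-\operatorname{tr}\Sigma_S|\to0$.

The linearized value of $\widehat\Gamma_{jk}$ is $z_jz_k^\top-\Gamma_{jk}$. Thus C3 asks for a central limit theorem with convergence of second moments, bounded design effects, and consistent variance estimation. It involves only a fixed number of variables at a time.

## S2 Proofs for Invariant Calibration

### S2.1 Local Invariants

**Lemma S1.** *Suppose that $P$ is generic, or that the second case of regularity holds. There is a smooth map $f$ from a neighborhood of $Q$ to $\mathbb R^\kappa$ with two properties. At each table $T$ near $Q$, the columns of $\nabla f(T)$ form a basis of $\mathcal H(T)$. Moreover,*

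$$f(\widetilde KT)=f(KT)\quad\text{whenever }\widetilde K\in\mathcal K\text{ and }(T,\widetilde KT)\text{ is near }(P,Q).\tag{4}$$

*Proof.* Rosenlicht's (1956) theorem concerns a complex linear algebraic group acting on an irreducible variety. It implies that the transcendence degree of the field of rational invariants equals the smallest codimension of an orbit.

Apply it to the complexification of $G$ acting on $\{T:1^\top T=1\}$. The field of invariants is closed under conjugation, so it contains $\kappa$ algebraically independent real rational functions. Their domain of definition is $G$-invariant, and their differentials are generically independent. Extend them to be homogeneous of degree zero. Their gradients then lie in $\mathcal H(T)$ and generically span it. This proves the first case, simultaneously for all $K$.

In the second case, the spaces $\mathfrak gT$ have constant dimension near $Q$ and form an involutive distribution. The Frobenius theorem gives $\kappa$ independent local first integrals $f$, which we again extend homogeneously. By compactness and uniqueness, any $\widetilde K$ in (4) is close to $K$. Hence $\widetilde K=e^AK$ with $A\in\mathfrak g$ small, and $f$ is constant along $e^{tA}KT$ for $0\le t\le1$. ∎

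### S2.2 Proof of Theorem 3.1(a)

Step b gives $\|\widehat Q-\widehat K\widehat P\|\le\|\widehat Q-K_n\widehat P\|=O_p(n^{-1/2})$. The estimator does not depend on the basis in step c, so take $\widehat H=\nabla f(\widehat K\widehat P)$ and $H=\nabla f(Q)$.

By (4), $f(\widehat K\widehat P)=f(K_n\widehat P)$ with probability tending to one. Two Taylor expansions give

$$\widehat H^\top(\widehat Q-\widehat K\widehat P)=f(\widehat Q)-f(K_n\widehat P)+o_p(n^{-1/2})=H^\top(\widehat Q-K_n\widehat P)+o_p(n^{-1/2}).\tag{5}$$

Differentiating (4) in $T$ gives $\widehat K^\top\widehat H=K^\top\nabla f(K\widehat P)\to_pK^\top H$. Also $\widehat H\to_pH$. Therefore

$$\widehat\beta_{\rm inv}=\widehat\beta_{s_1}+C^\top K^\top H(H^\top\Omega H)^{-1}H^\top(\widehat Q-K_n\widehat P)+o_p(n^{-1/2}).$$

The inverse exists because $\mathcal H(Q)$ contains no nonzero constant vector. Now (1) and (A.2) give the normal limit. The same convergences give consistency of the plug-in variance estimator. ∎

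### S2.3 Proof of Theorem 3.1(b)

Write the linearization of each estimator as $n^{-1}$ times a sum over cluster records. Call the summands $\psi_\beta,\psi_P,\psi_Q$, centered within strata.

Multiply the internal record laws by $1+\theta_1^\top\psi_\beta+\theta_2^\top\psi_P$. By the implicit function theorem, the derivative of $(\beta_{FP},P)$ at $\theta=0$ is the first covariance matrix in (1). The same matrix is the Fisher information divided by $n$. Multiplying the external laws by $1+\theta_3^\top\psi_Q$ likewise moves $Q$ with derivative and information $\Sigma_2$. Since $\Sigma_2$ has rank $L-1$, these perturbations smoothly parametrize all tables near $Q$.

Put $h=H(H^\top\Omega H)^{-1}H^\top KC\lambda$ and $v=\lambda^\top V\lambda$. We may assume $v>0$. Along $(\theta_1,\theta_2)=t(\lambda,-K^\top h)$, the derivatives at $t=0$ are

$$\dot P=C\lambda-\Sigma_1K^\top h,\qquad\lambda^\top\dot\beta=v.$$

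Moreover,

$$H^\top(\Sigma_2h-K\dot P)=H^\top(\Omega h-KC\lambda)=0.$$

The vector $\Sigma_2h-K\dot P$ therefore lies in $\mathbb RQ+\mathfrak gQ$. Its entries sum to zero, so it equals $AQ$ for some $A\in\mathfrak g$.

Choose $\theta_3(t)$ so that $Q_t=e^{tA}KP_t$. Then (A.3) holds exactly along the path. Since $\dot Q=\Sigma_2h$, the external score is $h^\top\psi_Q$. The path is smooth with bounded scores, so it is locally asymptotically normal, with information

$$\lambda^\top V_1\lambda-2h^\top KC\lambda+h^\top\Omega h=v.$$

In such a family, Hájek's (1972) theorem bounds the local minimax squared error below by the squared derivative of the target divided by the information. This is $v^2/v=v$. ∎

If the $K_j$ have positive entries, the path stays among stochastic matrices. The bound therefore also holds when the $K_j$ are required to be misclassification matrices.

### S2.4 Proof of Theorem 3.1(c)

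With probability tending to one, $K_n$ is retained. It suffices to show that its Wald interval has the right coverage.

Given the data, the laws of $\widetilde P$ and $P_n+n^{-1/3}\zeta$ are at total variation distance $O(n^{1/3}\|\widehat P-P_n\|)=o_p(1)$. We may thus replace the first by the second. The basis is then independent of the data.

Condition on $\zeta$ and take the basis orthonormal. Every subsequence has a further subsequence along which the basis converges, and the limit is orthogonal to $Q$. The limiting variance is positive, because $\lambda^\top V_1\lambda>0$ and $\Sigma_2$ is positive on nonconstant vectors. Hence the Wald statistic converges to $N(0,1)$. Integrating over $\zeta$ proves coverage.

In the regular case, use the basis $\nabla f(\widetilde K\widetilde P)$. The argument of Section S2.2 holds uniformly over the retained $\widetilde K$, since the first remainder in (5) is now $O_p(n^{-1/3}n^{-1/2}\log n)$. ∎

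### S2.5 Proof of Corollary 3.2

View vectors in $\mathbb R^L$ as functions of the shared questions. Under simple random sampling,

$$\lambda^\top V\lambda=\min_{h\in\mathcal H(Q)}\Big\{\mathrm{Var}(\lambda^\top\Delta-K^\top h)+\frac{1-\rho}{\rho}\mathrm{Var}_Q(h)\Big\},$$

and $\lambda^\top V_{\rm known}\lambda$ is the minimum over all $h$.

If $K=I$, the variance reduction from a space of centered functions is $\rho$ times the squared norm of the projection of $\lambda^\top\Delta$ onto it. The centered functions split orthogonally into $\mathcal H(P)$ and $\{AP/P:A\in\mathfrak g\}$. This proves (a).

For (b), let $\mathcal A$ consist of the $h$ with $\sum_yP(y\mid x_0)h(y,x_0,w)=0$ for all $(x_0,w)$. Let $\mathcal B$ consist of the functions of $(x_0,w)$ alone. Each of $P$, $Q$ and $AQ$ equals $P(y\mid x_0)$ times a function of $(x_0,w)$. Hence $\mathcal A$ and $\mathcal B$ are orthogonal complements under both $P$ and $Q$, and $\mathcal A\subset\mathcal H(Q)$.

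The matrix $K^\top$ preserves both spaces, and $\Delta$ is orthogonal to $\mathcal B$. The unrestricted minimum is therefore attained in $\mathcal A$. ∎

## S3 Proofs of the Classification

We first justify the term "informative". Suppose $h\in\mathcal H(Q)$ is not a function of $W_0$, and solve $K\Sigma_1g=\Omega h$. For the FP mean of $g$ we have $C=\Sigma_1g$, so $h$ is the unique optimal calibration variable in $\mathcal H(Q)$. Calibration on $W_0$ alone is strictly worse.

Generic ranks are the same over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$ below.

### S3.1 Proof of Theorem 4.1

It suffices to show that $KP=P$ forces $K=I$ for generic $P$, since then $\dim\mathfrak gP=D$. View $P$ as an $R\times c$ matrix of full column rank. If $d=1$, then $PK_1^\top=P$ gives the claim.

Let $d\ge2$. Write $G_-$ and $\mathfrak g_-$ for the group and algebra of the first $d-1$ questions, acting on $\mathbb C^R$. Put $t=\sum_{j=1}^{d-1}(r_j-1)$.

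*A subspace with finite stabilizer.* Choose $b$ distinct product probability vectors

$$y_l=p_{0l}\otimes\cdots\otimes p_{d-2,l},\qquad l=1,\dots,b,$$

such that $p_{j1},\dots,p_{jb}$ span $\mathbb C^{r_j}$ for $1\le j\le d-2$. This is possible because $a\ge2$ and $r_j\le b$. Let $e_1,\dots,e_b$ be the standard basis of $\mathbb C^b$, and let $\mathcal Z$ be the span of the vectors $\phi_l=y_l\otimes e_l$.

The space $\mathfrak g_-\phi_l$ has dimension at most $t$. Its elements have the form $p\otimes e_l+y_l\otimes v$, with $1^\top p=1^\top v=0$. Suppose such an element equals $\sum_k\alpha_k\phi_k$. For $k\ne l$ we get $\alpha_ky_k=v_ky_l$, so $\alpha_k=v_k=0$. Then $v_l=0$ and $\alpha_ly_l=p$, and summing entries gives $\alpha_l=0$. Thus $\mathcal Z\cap\mathfrak g_-\phi_l=0$.

Since $b\le c\le R-t$, a generic $c$-dimensional space $U_0\supset\mathcal Z$ also meets each $\mathfrak g_-\phi_l$ only in zero. If $A\in\mathfrak g_-$ preserves $U_0$, then $A\phi_l=0$ for all $l$. Taking one-way margins gives $A_jp_{jl}=0$ and $A_{d-1}e_l=0$, so $A=0$.

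*The generic table.* By semicontinuity of rank, the column space $U$ of a generic $P$ has a finite stabilizer in $G_-$. Given $U$, the sum of the columns of $P$ is, up to scale, a generic vector of $U$. It is therefore fixed by no element of the stabilizer that acts nontrivially on $U$.

Write $KP=P$ as $K_-PK_d^\top=P$. Then $K_-$ preserves $U$ and fixes the sum of the columns, so $K_-P=P$. Hence $K_d=I$. For $1\le j<d$, the $r_j\times c$ margin of $P$ has full row rank and is fixed by $K_j$, so $K_j=I$.

Finally, suppose $c\le(R+1)/2$. The case $d=1$ is immediate. For $d\ge2$ we have $ab\ge2b-1$, so $a\ge2$. Then $t\le a+b-2\le R/2$, and the integer $c+t$ is at most $R$. ∎

### S3.2 Facts about the Kronecker Quiver

Fix $a\ge2$. A *module* of dimension $u=(u_1,u_2)$ is a list of $a$ linear maps $\mathbb C^{u_1}\to\mathbb C^{u_2}$. A homomorphism is a pair of linear maps intertwining two such lists. We use the following standard facts (Kac, 1980).

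1. For modules $X,X'$ of dimensions $u,v$,
$$\dim\mathrm{Hom}(X,X')-\dim\mathrm{Ext}^1(X,X')=\langle u,v\rangle:=u_1v_1+u_2v_2-au_1v_2.$$
2. There are modules $I_k$, $k\ge0$, of dimension $\iota_k=(x_{k+1},x_k)$, called preinjective, such that $\mathrm{Ext}^1(I_i,I_j)=0$ for $i,j\in\{k,k+1\}$.
3. A module without self-extensions has an open isomorphism class. Hence, for integers $\alpha,\alpha'\ge0$, a generic module of dimension $\alpha\iota_k+\alpha'\iota_{k+1}$ is $I_k^{\alpha}\oplus I_{k+1}^{\alpha'}$.

Put $\ell_k(u)=x_ku_1-x_{k+1}u_2$. The recursion and the identity $x_{k+1}^2-x_kx_{k+2}=1$ give

$$u=\ell_{k+1}(u)\,\iota_k-\ell_k(u)\,\iota_{k+1},\qquad\langle\iota_k,u\rangle=\ell_{k+1}(u).\tag{6}$$

### S3.3 Proof of Theorem 4.2

Taking margins commutes with the group action. Therefore, if $\mathfrak gP$ contains every array that vanishes when certain questions are summed out, deleting those questions preserves $\kappa$.

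*Step 1: Rule (R1).* If $c\ge R$, the generic $R\times c$ matrix $P$ has a right inverse $P^+$. Any matrix $N$ with $N1=0$ equals $PA_d^\top$ for $A_d^\top=P^+N$, and this $A_d$ has zero column sums. So (R1) preserves $\kappa$.

*Step 2: Reduction to modules.* Let $d\ge2$ and $2\le a\le b$. View $P$ as $a$ slices $P_1,\dots,P_a$ of size $b\times c$, that is, as a module $X$ of dimension $(c,b)$. The last two questions contribute to $\mathfrak gP$ the image of

$$\Phi(A,B)=(AP_l-P_lB)_{l\le a},\qquad1^\top A=0,\quad B1=0.$$

This image lies in the space of arrays whose slices each sum to zero, which has dimension $a(bc-1)$. Let $\epsilon$ be its generic codimension there. If $\epsilon=0$, deleting the last two questions preserves $\kappa$. In general,

$$\kappa\ge\epsilon+a-1-D',\qquad D'=\sum_{j=1}^{d-2}r_j(r_j-1).\tag{7}$$

Let $X'$ be the quotient of $X$ by the submodule $(\mathbb C1,\ \mathrm{span}_l\,P_l1)$. Let $X''$ be the submodule $(\bigcap_l\ker1^\top P_l,\ \ker1^\top)$. Generically their dimensions are

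$$u=(c-1,\ b-a),\qquad v=(c-a,\ b-1).$$

A pair in $\ker\Phi$ is exactly an endomorphism of $X$ that kills the first submodule and has image in the second. Thus $\ker\Phi\cong\mathrm{Hom}(X',X'')$. Also,

$$\dim\ker\Phi-\epsilon=b(b-1)+c(c-1)-a(bc-1)=\langle u,v\rangle.$$

By Fact 1,

$$\epsilon=\dim\mathrm{Ext}^1(X',X'').$$

Every module of dimension $u$ occurs as $X'$ for some array $P$, and every module of dimension $v$ occurs as $X''$. Having no self-extensions is an open condition. So, for generic $P$, Fact 3 describes each of $X'$ and $X''$ whenever its dimension has the stated form. Finally,

$$\ell_k(u)-\ell_k(v)=N_k:=(a-1)(x_k+x_{k+1})>0.\tag{8}$$

*Step 3: Rule (R2).* Its inequalities say that $\ell_k(u)\le0\le\ell_{k+1}(v)$. By (6) and (8), both $u$ and $v$ are then nonnegative integer combinations of $\iota_k$ and $\iota_{k+1}$. Facts 2 and 3 give $\epsilon=0$, so (R2) preserves $\kappa$.

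*Step 4: If $2\le a\le b$ and (R2) fails, then $\epsilon>(a-1)^2$.* We have $u_1>u_2\ge0$ and $u_1\ge a-1$. If $\langle u,u\rangle\le0$, then

$$\epsilon\ge-\langle u,v\rangle=-\langle u,u\rangle+(a-1)(au_1+u_1-u_2)>(a-1)^2.$$

If $\langle u,u\rangle>0$, then $u_1/u_2\in(1,\infty]$ exceeds the larger root of $z^2-az+1$. That root is the limit of $x_{k+1}/x_k$, so $\ell_k(u)>0$ for large $k$. Since $\ell_0(u)\le0$, there is a $k$ with

$$\ell_k(u)\le0<\alpha:=\ell_{k+1}(u).$$

Then $I_k^\alpha$ is a direct summand of $X'$. Because (R2) fails, $\ell_{k+1}(v)=\alpha-N_{k+1}<0$. Fact 1 and (6) give

$$\epsilon\ge\alpha\dim\mathrm{Ext}^1(I_k,X'')\ge\alpha(N_{k+1}-\alpha)\ge N_{k+1}-1\ge a^2-2>(a-1)^2.$$

*Step 5: If $d\ge1$ and neither rule applies, then $\kappa>r_0-1$.* For $d=1$ we have $c<r_0$, and Theorem 4.1 gives $\kappa=r_0-1+(c-1)(r_0-c)$.

For $d\ge2$, the inequalities $b\le c<ab$ imply $a\ge2$. Put $a'=a/r_0$. Then $\sum_{j=1}^{d-2}(r_j-1)\le a'-1$ and $a-a'\ge r_0-1$.

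If $a\le b$, then $D'\le a'(a'-1)$. Step 4 and (7) give

$$\kappa>a(a-1)-a'(a'-1)\ge a-a'\ge r_0-1.$$

If $a>b$, use $D'\le b(a'-1)$ and $c(ab+1-c)\ge2(ab-1)$. They give

$$\kappa\ge L-1-D\ge b(a-a')+b(a-b+2)-3>r_0-1.$$

A format with no questions left has $\kappa=r_0-1$, so the classification follows.

For the last assertion, (R2) with $k=0$ implies $c\ge ab$, in which case (R1) applies. With $k\ge1$, (6) and (8) give $c-1\ge N_{k+1}x_{k+1}\ge10$. Hence only (R1) is needed when $r_d\le10$. ∎

## S4 Proofs for Long Questionnaires

### S4.1 Proof of Theorem 5.1

The sampling errors of all $\binom d2$ associations can be strongly dependent. We show that they are well spread within a random small set of questions. On such a set, fitting $O(\nu)$ measurement parameters absorbs little of the noise in $\binom\nu2$ associations. Below, $\lesssim$ hides constants depending only on $q$ and $\delta$.

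*Step 1: A deterministic inequality.* Fix $S$. Put $Z=\widehat\Gamma_S-\Gamma_S$ and $B(\Theta)=(\Theta_j\widehat\Gamma^*_{jk}\Theta_k^\top)_{j<k\in S}$. Let $\mathcal D$ be the set of unit vectors proportional to some nonzero $B(\Theta)-\Gamma_S$. Define

$$\omega=\omega(Z)=\sup_{u\in\mathcal D}|\langle Z,u\rangle|,\qquad\gamma=\big|\widehat T_S-\|Z\|^2\big|+\omega\|Z\|,$$

where the inner product is Euclidean and an empty supremum is zero. Note that $\omega^2\le\gamma$.

Fix nonrandom matrices $\Theta^0_1,\dots,\Theta^0_d$. Put $E_0=B(\Theta^0)-\Gamma_S$ and $E=\widehat B_S-\Gamma_S$. Since $\|Z-E\|\le\|Z-E_0\|$,

$$\|E\|^2-\|E_0\|^2\le2\langle Z,E-E_0\rangle\le2\omega(\|E\|+\|E_0\|).$$

Thus $\|E\|\le\|E_0\|+2\omega$. For every $\rho\in[0,1]$ it follows that

$$\begin{aligned}\|(1-\rho)Z+\rho E\|^2&\le(1-\rho)^2\|Z\|^2+\{\rho\|E\|+(1-\rho)\omega\}^2\\&\le(1-\rho)^2\|Z\|^2+(\rho\|E_0\|+2\omega)^2.\end{aligned}$$

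Let $J=Z-E$, and suppose $J\ne0$, since otherwise the weight is irrelevant. The weight $\rho^*\in[0,1]$ minimizing the left side is $\langle Z,J\rangle/\|J\|^2$ truncated to $[0,1]$. The weight $\widehat\rho_S$ is the same truncation of $\widehat T_S/\|J\|^2$. Because $\|E\|\le\|Z\|+\|J\|$, we have $|\widehat T_S-\langle Z,J\rangle|\le\gamma+\omega\|J\|$. Therefore

$$|\widehat\rho_S-\rho^*|\,\|J\|\le\min\{\|J\|,\ \omega+\gamma/\|J\|\}\le\omega+\sqrt\gamma.$$

For every $\rho\in[0,1]$, the error of the estimate in step d thus has norm at most

$$\{(1-\rho)^2\|Z\|^2+\rho^2\|E_0\|^2\}^{1/2}+4\sqrt\gamma.$$

Now let $S$ be uniformly random. Apply Jensen's inequality to step e and then Minkowski's inequality. Optimizing over $\rho$ and $\Theta^0$ gives

$$\mathcal R(\widetilde\Gamma)^{1/2}\le\mathcal R_{\rm or}^{1/2}+4\left\{\mathbb E\gamma\Big/\binom\nu2\right\}^{1/2}.\tag{9}$$

*Step 2: The size of $\mathcal D$.* We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995). It states that $m$ real polynomials of degree at most three in $p\le m$ variables realize at most $(24em/p)^p$ sign patterns in $\{-,0,+\}^m$.

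Fix $S$ and condition on the external sample. Let $M=q^2\binom\nu2$. Each element of $\mathcal D$ has the form $\tau\{B(\Theta)-\Gamma_S\}$. Its $M$ coordinates are polynomials of degree at most three in the $p=\nu q^2+1$ variables $(\tau,\Theta)$.

Compare each coordinate with each number $l/M$, for integers $|l|\le M$. Two elements of $\mathcal D$ with the same pattern of comparisons are within distance $M^{-1/2}$. Hence $\mathcal D$ has an $M^{-1/2}$-net whose log-cardinality is $\lesssim\nu\log\nu$, whatever $\Gamma$ and $\widehat\Gamma^*$ are.

Let $g\sim N(0,\Sigma_S)$ be independent of the external sample, and put $\sigma_S=\|\Sigma_S\|_{\rm op}$. The Gaussian maximal inequality gives

$$\mathbb E\,\omega(g)^2\le2\,\mathbb E\max_{u\in\text{net}}\langle g,u\rangle^2+\frac2M\mathbb E\|g\|^2\lesssim\sigma_S\,\nu\log\nu.$$

Also $\operatorname{tr}\Sigma_S\le\delta\nu^2$ and $\mathrm{Var}\|g\|^2\le2\sigma_S\operatorname{tr}\Sigma_S$.

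By C3 and (A.2), we can couple $\sqrt nZ$ with $g$, independently of the external sample, so that $\mathbb E\|\sqrt nZ-g\|^2\to0$. The function $\omega$ is 1-Lipschitz. The Cauchy–Schwarz inequality now gives, uniformly in $S$,

$$n\,\mathbb E(\gamma\mid S)\lesssim\sigma_S^{1/2}\nu^{3/2}(\log\nu)^{1/2}+o(1).\tag{10}$$

*Step 3: The spectrum on a random subset.* Write a bar for the FP mean. By the definition of $\Lambda$, every scalar variable $y$ satisfies

$$\sum_{m=1}^d\|\overline{yz_m}\|^2\le\Lambda\,\overline{y^2}.\tag{11}$$

The diagonal blocks of $\Psi_S$ have operator norm at most one. An off-diagonal block corresponds to distinct pairs $\{j,k\}$ and $\{l,m\}$, labeled so that $m\notin\{j,k,l\}$. Its squared Frobenius norm is the sum of $\|\overline{yz_m}\|^2$ over the coordinates $y$ of $z_j\otimes z_k\otimes z_l$. The values $\overline{y^2}$ sum to at most one.

Generate $S$ as an ordered sample without replacement. Given $j,k,l$, the index $m$ is uniform on at least $d-3$ values. By (11), the block has expected squared norm at most $\Lambda/(d-3)$. There are fewer than $\nu^4$ blocks, so

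$$\mathbb E\sigma_S\le\delta\left\{1+\nu^2\sqrt{\Lambda/(d-3)}\right\}\longrightarrow\delta.$$

Averaging (10) over $S$ and substituting in (9) proves the first assertion. Since $\mathcal R_{\rm or}\le\mathcal R_1=O(1/n)$, a diagonal choice of $\nu\to\infty$ gives (3). ∎

### S4.2 Proof of Theorem 5.2

Split the questions into blocks of size $m$, with possibly one smaller block, and use the intercept as the only covariate. Give each block an independent uniform sign. Let $W_j$ be the sign of its block times an independent sign $\varepsilon_j$ with mean

$$\theta_j\in\left\{\frac12,\ \frac12+\frac1{4\lceil\sqrt n\rceil}\right\}.$$

All probabilities are rational, so these laws are realized by FPs. The covariance matrix is block diagonal, which gives $\Lambda\le m$. For distinct questions in the same block, $\Gamma_{jk}=\theta_j\theta_k$.

Let $W_j^*$ be $W_j$ times a further independent sign with mean $1/(2\theta_j)$. Then (A.3) holds, and the law of the external data does not depend on $\theta$. The correction $\Theta_j=2\theta_j\le3/2$ gives $\mathcal R_2\le c_2/n_2$.

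Give the $\theta_j$ independent uniform priors on their two values. Consider $j\ne k$ in the same block. Reveal the block signs of the internal respondents and every $\theta_l$ with $l\ne j$. The information about $\theta_j$ then consists of $n$ independent copies of $\varepsilon_j$.

The Kullback–Leibler divergence between the two possible laws of these copies is at most

$$n\cdot\frac{1/(64n)}{3/16}=\frac1{12}.$$

By Pinsker's inequality and the two-point bound, the Bayes mean squared error for $\theta_j$ is at least an absolute constant times $1/n$. Since $\theta_k\ge1/2$, the same holds for $\Gamma_{jk}$.

At least a fraction $m/(4d)$ of all pairs lie within a block. The Bayes risk, and hence the maximum risk, is therefore at least $c_3m/(dn)$. ∎
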